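# A Dimension-Free Deviation Bound for Stable Autoregressive Processes from $(2+\varepsilon)n$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of an AR($n$) process is not even unique with fewer than $2n$ samples. We show that $N\ge(2+\varepsilon)n$ samples already give it its large-sample accuracy, up to a constant. For a stable Gaussian process with spectrum bounded above and below, the error in any fixed unit direction is of order $\sqrt{(1+\sum_kk\theta_k^2)/N}$, and the total error is of order $\sqrt{n/N}$. Both bounds hold in mean square and contain no logarithm. The sample covariance matrix can be asymptotically singular in this range, so we replace its concentration by a frequency-wise lower bound and combine this with ideas from stochastic homogenization.

## 1. Introduction

Autoregressive (AR) models are often fitted with a large order. Spectral estimation, linear prediction of speech and the first stage of ARMA estimation all use models whose order $n$ can be a sizeable fraction of the record length $N$. Asymptotic theory says that each linear combination of the least squares coefficients has an error of order $N^{-1/2}$. It does not say how large $N$ must be, relative to $n$, before this is true.

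González and Rojas (2019) studied the deviation of such a linear combination for finite $N$, and listed finite-time variance bounds as an open direction. Like most later analyses, theirs first shows that the sample covariance matrix is close to its mean. This step fails when $n$ is proportional to $N$: even for white noise, the smallest eigenvalue of the normalized matrix tends to zero (Onatski and Kargin, 2024). The noise that this nearly singular matrix amplifies is, moreover, the same noise from which the matrix is built.

We prove that least squares works nevertheless. For every $\varepsilon>0$ and all $N\ge(2+\varepsilon)n$:

- we bound the sample covariance matrix from below frequency by frequency, with random weights whose moments do not depend on $n$ or $N$;
- we obtain deviation and variance bounds of the parametric order for every fixed linear combination of the coefficients;
- we show that the total squared error is of order $n/N$.

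The number 2 cannot be lowered, since for $N<2n$ there are fewer equations than unknowns.

Section 2 reviews earlier results and Section 3 fixes notation. Section 4 states the problem and recasts least squares as a projection. The main results are in Section 5, their key lemma is proved in Section 6, and Section 7 discusses limitations. The appendices contain the remaining proofs.

## 2. Relation to prior work

In time series analysis, Berk (1974) and Lewis and Reinsel (1985) proved asymptotic normality for autoregressions of growing order under $n^3/N\to0$. Ing and Wei (2005) studied prediction for orders slightly below $\sqrt N$. Goldenshluger and Zeevi (2001) gave non-asymptotic bounds for a regularized estimator. Already for white noise, the bound of González and Rojas (2019) requires $N\gtrsim n^3$, and its radius is at least of order $\sqrt{n/N}$.

In system identification, the usual argument combines a self-normalized martingale inequality with a bound on the smallest eigenvalue of the sample covariance (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Zhou and Tu (2026) sharpened it by a second-order expansion, for state-space models with full-rank noise. For regressors made of shifts of one scalar sequence, the best result we know is that of Djehiche, Mazhar and Rojas (2019). They obtain a total squared error of order $n/N$ in finite impulse response models when $N\gtrsim n\log n$. Proportional asymptotics are available for other designs, such as independent rows (Hastie et al., 2022) or independent autoregressive columns with a ridge penalty (Lahiry and Tieplova, 2026). We know of no $N^{-1/2}$ bound for least squares AR coefficients when $n$ is proportional to $N$.

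Several of our tools are borrowed. From elliptic regularity and homogenization we take hole filling (Widman, 1971), Gehring's lemma (Gehring, 1973), and random minimal scales (Armstrong and Smart, 2016; Duerinckx and Otto, 2020). The self-improving moment bound in Section 6 is modeled on Gloria and Otto (2011) and Josien and Otto (2022). The low-rank commutator in Proposition 1 is an instance of displacement structure (Kailath, Kung and Morf, 1979).

## 3. Notation

Vectors in $\mathbb C^N$ are indexed by times $t\in\mathbb Z_N=\{1,\dots,N\}$, with $N$ identified with $0$. The coordinate vectors are $\delta_t$, the Euclidean norm is $\|\cdot\|$, and $(Sv)_t=v_{t-1}$ is the cyclic shift. Fourier coefficients are written in brackets:
$$v[j]=N^{-1/2}\sum_tv_te^{-i\omega_jt},\qquad\omega_j=2\pi j/N .$$
Likewise, $K[j,k]$ denotes an entry of an operator $K$ in the Fourier basis. A *multiplier* is an operator that is diagonal in this basis. For $j\in\mathbb Z_N$, $|j|$ is the cyclic distance to $0$ and $\langle j\rangle=1+|j|$.

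The positive constants $C,c$ depend only on the numbers $\varepsilon,\mu$ in (2) below, and may change from line to line. For a random $Z$ and a deterministic $b\ge 0$ we write
$$Z\prec b\quad\text{if}\quad\|Z\|_{L^p}:=(\mathbb E|Z|^p)^{1/p}\le e^{Cp}\,b\quad\text{for all }1\le p\le cN .$$
This is void for $N<1/c$, so $N$ may always be assumed large. By Hölder's inequality, such bounds can be multiplied. By Minkowski's inequality, uniform bounds $Z_j\prec b_j$ give $(\sum|Z_j|^2)^{1/2}\prec(\sum b_j^2)^{1/2}$.

## 4. Problem formulation and preliminary result

We observe $y_1,\dots,y_N$ from the stationary process
$$y_t=Y_{t-1}^\top\theta^0+e_t,\qquad Y_{t-1}=[y_{t-1}\ \cdots\ y_{t-n}]^\top,\quad\theta^0=[\theta_1\ \cdots\ \theta_n]^\top,\tag{1}$$
where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The polynomial $a(z)=1-\sum_k\theta_kz^k$ has no zero in the closed unit disc. Throughout, we assume
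$$\mu^{-1}\le|a(e^{i\omega})|\le\mu\ \text{ for all }\omega,\qquad N\ge(2+\varepsilon)n,\tag{2}$$
and we put $m_\theta=\sum_kk\theta_k^2$. With $Y=[Y_n\ \cdots\ Y_{N-1}]^\top$ and $E=[e_{n+1}\ \cdots\ e_N]^\top$, the least squares error is $\hat\theta_N-\theta^0=(Y^\top Y)^{-1}Y^\top E$. Its law does not depend on $\sigma$, so we set $\sigma=1$. Our aim is to bound $w^\top(\hat\theta_N-\theta^0)$ for a fixed unit vector $w$.

Identify $\mathbb R^n$ with the real vectors supported on the times $1,\dots,n$. Let $Q$ be the projection onto these times and let $P=I-Q$. Given a signal $y\in\mathbb C^N$, let $D$ be the multiplier with symbol $y[j]$. For the observed sample, $Yv=\sqrt N\,PDv$.

We call an element $X=(X_1,\dots,X_4)$ of $(\mathbb C^N)^4$ a *field*, so that $X[j]\in\mathbb C^4$. Operators on $\mathbb C^N$ act on fields componentwise. Define
$$V=\{X:\ X_3=DX_1-X_2,\ X_4=D^*X_2\},\qquad\Pi=\operatorname{diag}(P,Q,P,Q),\qquad W=\ker\Pi .$$
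The space $V$ depends on the signal and is invariant under multipliers. The space $W$ is deterministic.

**Proposition 1.** *Suppose that $PDv=Pv=0$ implies $v=0$. Then $V$ and $W$ are complementary, and the projection $K$ onto $V$ along $W$ has the following properties.*

*(a) $(I-K)^*=JKJ^{-1}$, where $JX=(-X_4,-X_3,X_2,X_1)$.*

*(b) $SK-KS=-K\,\Pi S(I-\Pi)\,(I-K)$.*

*(c) Fix $\alpha$ and let $X=K\alpha$. The derivatives of $X$ when $y$ moves in a direction $\xi\in\mathbb C^N$ are*
$$\partial_\xi X=(I-K)\Gamma_\xi X,\qquad\partial_\xi^2X=2(I-K)\Gamma_\xi(I-K)\Gamma_\xi X,$$
*where $(\Gamma_\xi X)[j]=(0,0,\xi[j]X_1[j],\overline{\xi[j]}X_2[j])$.*

*(d) For the observed sample and $\alpha_0=(\sqrt N\delta_0,0,0,0)$, we have $(K\alpha_0)_1=\sqrt N(\delta_0-\hat\theta_N)$.*

*Proof.* The form
$$B(X,X')=\langle X_1,X_4'\rangle-\langle X_3,X_2'\rangle$$
equals $\langle X_2,X_2'\rangle$ on $V\times V$ and vanishes on $W\times W$. Hence any $X\in V\cap W$ has $X_2=0$ and $PDX_1=PX_1=0$, so $X=0$. Both spaces have dimension $2N$, so they are complementary.

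The form $\langle JX,X'\rangle=B(X,X')-\overline{B(X',X)}$ vanishes on $V\times V$ and on $W\times W$. Thus $\langle JK\alpha,\beta\rangle=\langle J\alpha,(I-K)\beta\rangle$, which is (a). Part (b) follows from $SK=KSK$, $K=K\Pi$ and $\Pi(I-K)=0$.

For (c), differentiate the relations $X\in V$ and $X-\alpha\in W$. Both derivatives of $X$ lie in $W$, while $\partial_\xi X-\Gamma_\xi X$ and $\partial^2_\xi X-2\Gamma_\xi\partial_\xi X$ lie in $V$. Now apply $I-K$.

In (d), the constraints on $X=K\alpha_0$ say that $X_1=\sqrt N(\delta_0-v)$ with $Pv=0$, that $X_2=Py-Yv$, and that $QD^*X_2=0$. These are the normal equations. ∎

We will need signals other than (1). A centered Gaussian signal $y\in\mathbb C^N$ is *admissible* if it is the image of a standard Gaussian vector under a real-linear map of norm at most $\mu$, and can be realized as $g/(2\mu)+y'$ with $g\sim\mathcal N(0,I_N)$ real and independent of $y'$. The sample from (1) is admissible, because its covariance lies between $\mu^{-2}I$ and $\mu^2I$. So are the white signals
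$$y^{(s)}=\sqrt{1-s}\;g+i\sqrt s\;g',\qquad0\le s\le\tfrac12,\tag{3}$$
where $g,g'\sim\mathcal N(0,I_N)$ are independent. They interpolate between real and complex white noise.

## 5. Main results

We first bound the sample covariance matrix in Theorem 2, and then derive the deviation bound in Theorem 4.

**Theorem 2.** *Let $y$ be admissible. There are random weights $H_j\ge1+|y[j]|$ with $H_j\prec1$ such that, almost surely, for all $v\in\mathbb C^N$,*
$$\Big(\sum_j\frac{(1+|y[j]|)^2\,|v[j]|^2}{H_j^2}\Big)^{1/2}\le2\big(\|PDv\|+\|Pv\|\big).\tag{4}$$
*In particular, for the process (1) and all $v\in\mathbb R^n$,*
$$v^\top Y^\top Yv\ge\frac N4\sum_j\frac{|v[j]|^2}{H_j^2}.$$
*Moreover, $K$ is well defined, and the multiplier $H$ with symbol $H_j$ satisfies*
$$\|H^{-1}K\alpha\|\le C\|H\alpha\|\quad\text{for every field }\alpha.\tag{5}$$

*Proof.* Let $\tau=\varepsilon/(12+6\varepsilon)$, so that $N-n\ge(\frac12+3\tau)N$. For $r=1,2$, let $P_r$ be the projection onto the times $n+1+r\lfloor\tau N\rfloor,\dots,N$. For a frequency $j$ and a positive integer $\ell$, let
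$$\mathcal I(j,\ell)=\{k:\ \min(|k-j|,|k+j|)\le e^3\ell/(2\tau)\}.$$
Call $j$ *$\ell$-good* if

1. $|y[k]|\le\ell$ for all $k\in\mathcal I(j,\ell)$, and
2. $\|v\|\le e^\ell(\|P_1Dv\|+\|P_1v\|)$ for all $v$ with Fourier support in $\mathcal I(j,\ell)$.

The following lemma is proved in Appendix A.

**Lemma 3.** *There is a constant $\ell_0$ such that, for $\ell\ge\ell_0$ and conditionally on $y'$, the probability that condition 1 holds and condition 2 fails is at most $\exp(-c\ell\min(\ell,N))$.*

Condition 1 fails with probability at most $C\ell e^{-c\ell^2}$. Enlarge $\ell_0$ as needed, let $\ell_j$ be the least $\ell\ge\ell_0$ for which $j$ is $\ell$-good, and set
$$h_j=e^{2\ell_j},\qquad H_j=\max_k\ h_k/\langle k-j\rangle .$$
Then $\mathbb P(\ell_j>\ell)\le\exp(-c\ell\min(\ell,N))$ for $\ell\ge\ell_0$. Summing this tail gives $\mathbb Eh_j^p\le e^{Cp^2}$ for $1\le p\le cN$. Since $H_j^p\le\sum_kh_k^p\langle k-j\rangle^{-p}$, we get $H_j\prec1$. Also $H_j\ge1+|y[j]|$ and $H_k\le\langle k-j\rangle H_j$.

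To isolate the frequency $j$, we use the filter
$$\phi=\Big(\frac1b\sum_{t=0}^{b-1}e^{i\omega_jt}S^t\Big)^r,\qquad\text{with symbol}\quad\phi_j=1,\quad|\phi_k|\le\min\Big(1,\frac N{2b|k-j|}\Big)^r.\tag{6}$$
Take $r=\ell=\ell_j$ and $b=\lfloor\tau N/\ell\rfloor+1$. The filter then involves only delays up to $\lfloor\tau N\rfloor$, so $P_1\phi=P_1\phi P$. Its symbol satisfies $|\phi_k|\le(C\ell/\langle k-j\rangle)^4$, with an extra factor $e^{-3\ell}$ outside $\mathcal I=\mathcal I(j,\ell)$.

Given $v$, put $x_k=(1+|y[k]|)|v[k]|$ and $f_k=|(PDv)[k]|+|(Pv)[k]|$. Applying condition 2 to the part of $\phi v$ with frequencies in $\mathcal I$ gives
$$x_j\le(1+\ell)e^\ell\Big(\sum_k|\phi_k|f_k+\sum_{k\notin\mathcal I}|\phi_k|x_k\Big)\le\sum_k\frac{h_jf_k+e^{-\ell_0}x_k}{\langle k-j\rangle^4}.$$
Dividing by $H_j$, we obtain
$$\frac{x_j}{H_j}\le\sum_k\langle k-j\rangle^{-3}\Big(f_k+e^{-\ell_0}\frac{x_k}{H_k}\Big).$$
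As $\sum_k\langle k\rangle^{-3}<3/2$, Young's convolution inequality gives (4) when $\ell_0$ is large. In particular, Proposition 1 applies.

Finally, let $X=K\alpha$. Then $PX_1=P\alpha_1$ and $PDX_1=P\alpha_3+PX_2$. By (4) and the definition of $V$, $\|H^{-1}X\|\le C(\|X_2\|+\|\alpha\|)$. On the other hand,
$$\|X_2\|^2=B(X,X)-B(X-\alpha,X-\alpha)\le2\|H^{-1}X\|\,\|H\alpha\|+\|\alpha\|^2 .$$
Together these inequalities give (5). ∎

Theorem 2 says that $Y^\top Y$ can be nearly singular only through rare frequencies at which $H_j$ is large. The next result, our main one, shows that no fixed direction is harmed by them.

**Theorem 4.** *Consider the process (1) under (2). For every $w\in\mathbb R^n$ with $\|w\|=1$ and every $1\le p\le cN$,*
$$\Big(\mathbb E\,|w^\top(\hat\theta_N-\theta^0)|^p\Big)^{1/p}\le e^{Cp}\sqrt{\frac{1+m_\theta}N},\tag{7}$$
*where $C,c$ depend only on $\varepsilon$ and $\mu$.*

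*Proof.* We compare with the same problem for the innovations $e=(e_1,\dots,e_N)$. That case is covered by the following lemma, proved in Section 6.

**Lemma 5.** *Let $X^e$ be the field $K\alpha_0$ for the signal $e$. There is a deterministic $\nu$ with $|\nu|\le C$ such that, with $M=\sqrt N(\delta_0,0,0,\nu\delta_0)$,*
$$X^e[j]\prec1\ \text{ for all }j,\qquad\langle X^e-M,\beta\rangle\prec\|\beta\|\ \text{ for every deterministic field }\beta .$$

In the rest of this proof, $V,K,H$ refer to the sample $y$. Let $A=a(S)$, a multiplier with $\|A^{\pm1}\|\le\mu$. Then $Ay=e+\zeta$, where
$$\zeta_t=\sum_{k\ge t}\theta_k(y_{t-k}-y_{N+t-k}),\qquad 1\le t\le N,$$
and the indices of $y$ in this formula are ordinary integers. By (2), $\mathbb E\zeta_t^2\le4\mu^2\sum_{k\ge t}\theta_k^2$, so $\mathbb E\|\zeta\|^2\le4\mu^2m_\theta$.

Put $\mathcal A=\operatorname{diag}(A,I,I,(A^*)^{-1})$. Since $AD$ has symbol $e[j]+\zeta[j]$, the field $X'=\mathcal A(X^e+\Gamma_\zeta X^e)$ lies in $V$. Using $K=K\Pi$ and $\Pi(X^e-M)=0$, we find $K\alpha_0-X'=K\rho$ with
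$$\rho=-\mathcal A\Gamma_\zeta X^e-(\Pi\mathcal A-\mathcal A\Pi)(X^e-M)+\Pi(\alpha_0-\mathcal AM).$$
We claim that $\rho[j]\prec b_j$ for deterministic numbers with $\sum b_j^2\le Cm_\theta$.

For the first term, this follows from $X^e[j]\prec1$ and the Gaussianity of $\zeta$.

For the second term, apply Lemma 5 to each Fourier row of the commutator. It then suffices to bound the Hilbert–Schmidt norm. In the time basis, $\theta_k$ appears in at most $2k$ entries of $PA-AP$, so $\|PA-AP\|_{\rm HS}^2\le2m_\theta$. In the Fourier basis, replacing $A$ by $(A^*)^{-1}$ multiplies the modulus of each entry of this commutator by at most $\mu^2$.

The third term is the deterministic field $(0,0,0,-\nu\sqrt N\,Q(A^*)^{-1}\delta_0)$. Write $1/a(z)=\sum_{l\ge0}\gamma_lz^l$. Since $|a|\ge1/\mu$ on the unit disc, the area formula gives
$$\sum_ll\gamma_l^2=\frac1\pi\int_{|z|<1}\frac{|a'|^2}{|a|^4}\le\mu^4m_\theta .$$
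Let $v=\sum_{l<N-n}\gamma_l\delta_l$. The product $Av$ involves no wrap-around, so $\|Av-\delta_0\|^2\le\mu^2\sum_{l\ge N-n}\gamma_l^2\le Cm_\theta/N$. Hence $\|A^{-1}\delta_0-v\|^2\le Cm_\theta/N$. Time reversal maps $A^{-1}\delta_0$ to $(A^*)^{-1}\delta_0$, and maps $v$ into $\ker Q$. This proves the claim.

By Proposition 1(d), and because $A\delta_0=\delta_0-\theta^0$,
$$-\sqrt N\,w^\top(\hat\theta_N-\theta^0)=\langle X_1^e-\sqrt N\delta_0,A^*w\rangle+\langle(K\rho)_1,w\rangle .$$
The first term is $\prec1$ by Lemma 5. By (5), the second has modulus at most $C\|Hw\|\,\|H\rho\|\prec\sqrt{m_\theta}$. ∎

The quantity $m_\theta$ measures how far back the coefficients reach. It does not grow with $n$ when a fixed AR process is overfitted, or when $|\theta_k|$ is at most a fixed multiple of $k^{-r}$ with $r>1$. In such cases, with $\mu$ fixed, the order plays no role in (7).

**Corollary 6.** *Under the assumptions of Theorem 4, let $\delta\in(0,1)$ satisfy $\log(3/\delta)\le(cN)^2$. Then*
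$$\mathbb P\Big(|w^\top(\hat\theta_N-\theta^0)|>e^{C\sqrt{\log(3/\delta)}}\sqrt{\frac{1+m_\theta}N}\Big)\le\delta .$$
*Moreover, for $N\ge C$ and any noise level $\sigma$,*
$$\mathbb E\,(\hat\theta_N-\theta^0)(\hat\theta_N-\theta^0)^\top\preceq C(1+m_\theta)\,\frac{\sigma^2}N\big(\mathbb E\,Y_tY_t^\top\big)^{-1}.$$

*Proof.* For the first bound, use Markov's inequality with $p=\sqrt{\log(3/\delta)}$. For the second, take $p=2$ and use $\mathbb E\,Y_tY_t^\top\preceq\mu^2\sigma^2I$. ∎

Up to the factor $C(1+m_\theta)$, the last bound is the asymptotic Cramér–Rao covariance. For the total error the factor $1+m_\theta$ can be dropped, as shown in Appendix B.

**Theorem 7.** *Consider the process (1) under (2). For $1\le p\le cN$,*
$$\big(\mathbb E\|\hat\theta_N-\theta^0\|^p\big)^{1/p}\le e^{Cp}\sqrt{n/N}.$$

## 6. Proof of Lemma 5

An *impulse* is a field with one component equal to $\pm\sqrt N\delta_t$ and the others zero. Its Fourier coefficients have norm one. The main task is to prove, uniformly over the signals (3), that
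$$(K\alpha)[j]\prec1\quad\text{for every impulse }\alpha\text{ and every }j.\tag{8}$$
We do this first for complex white noise, whose law is invariant under frequency shifts, and then pass to real noise.

For a nonnegative sequence $f$ and $1\le L\le N$, define the local average
$$\mathsf A_{j,L}f=\frac1L\sum_k\Big(1+\frac{|k-j|}L\Big)^{-2}f_k .$$
The following law of large numbers is proved in Appendix A.

**Lemma 8.** *For an admissible signal there are random radii $R_j\in[1,N]$ such that $\mathsf A_{j,L}H^4\le C$ whenever $R_j<L\le N$, and $\mathbb P(R_j>t)\le Ce^{-c\log^2t}$ for $t\ge1$. In particular $R_j\prec1$.*

Steps 1 and 2 below hold for every admissible signal.

**Step 1: localization.** Fix $j$ and $1\le L\le N$. Let $\phi$ be the filter (6) with $r=3$ and $b=\lceil N/(4L)\rceil$. Then $|\phi_k|\le C(1+|k-j|/L)^{-3}$, and $|\phi_k|\ge c$ for $|k-j|\le L$.

Let $\psi$ be the function of time that equals one within distance $3b$ of $\{0,n\}$, and decreases linearly to zero at distance $6b$. We have $\sum|\psi_t|\le Cb$, and the absolute second differences of $\psi$ sum to at most $C/b$. Summation by parts therefore gives, for every field $Z$,
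$$|(\psi Z)[k]|\le C\,\mathsf A_{k,L}|Z[\cdot]| .\tag{9}$$

Let $X=K\alpha$ and $Z=X-\alpha\in W$. The field $(1-\psi)Z$ vanishes near the ends of the time windows, and $\phi$ delays by less than $3b$. Hence $\phi(1-\psi)Z\in W$. Since $\phi X\in V$, we obtain
$$\phi X=K\phi(\alpha+\psi Z).\tag{10}$$

Put $u_k=|X[k]|/H_k$ and $f_k=H_k|\alpha[k]|$. By (9),
$$|(\psi Z)[k]|\le C(1+|k-j|/L)^2\,\mathsf A_{j,L}(Hu+f).$$
Applying (5) to (10) and using Lemma 8, we get, for $R_j<L\le N$,
$$\frac1L\sum_{|k-j|\le L}u_k^2\le C\big(\mathsf A_{j,L}(Hu)\big)^2+C\,\mathsf A_{j,L}f^2.\tag{11}$$

**Step 2: a weighted version of (5).** We claim that, for a constant $\eta\in(0,\frac12]$ and all $j$ and $L\ge1$,
$$\sum_k(L+|k-j|)^{-\eta}u_k^2\le CR_j\sum_k(L+|k-j|)^{-\eta}f_k^2.\tag{12}$$
Write $t_k=\langle k-j\rangle/L$. By the Cauchy–Schwarz inequality,
$$(\mathsf A_{j,L}(Hu))^2\le(\mathsf A_{j,L}H^4)^{1/2}(\mathsf A_{j,L}t^{-1/2})^{1/2}\,\mathsf A_{j,L}(t^{1/4}u^2),$$
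and $\mathsf A_{j,L}t^{-1/2}\le C$. So (11) gives
$$\sum_{t_k\le1}u_k^2\le C_1\sum_k(1+t_k)^{-2}\big(t_k^{1/4}u_k^2+f_k^2\big)$$
for $R_j<L\le N$. By (5), this also holds for $L>N$.

Multiply by $L^{-1-\eta}$ and integrate over $L>L'$, where $L'\ge R_j$. With $d_k=\max(L',\langle k-j\rangle)$, the result is
$$\frac1\eta\sum_kd_k^{-\eta}u_k^2\le5C_1\sum_kd_k^{-\eta}u_k^2+\frac{2C_1}\eta\sum_kd_k^{-\eta}f_k^2 .$$
Choose $\eta=\min(\frac12,\frac1{10C_1})$ and absorb the first term on the right. Taking $L'=\max(L,R_j)$ proves (12). Since $H_k\ge1$, (12) also holds with $(I-K)\alpha$ in place of $K\alpha$.

**Step 3: proof of (8) for complex white noise.** Let $s=\frac12$, so that the $y[j]$ are independent and identically distributed. Let $\alpha$ be an impulse at time $t_0$, and let $X=K\alpha$.

The modulation $(Tv)_t=e^{i\omega_1t}v_t$ shifts frequencies by one and preserves $W$. Thus replacing $y$ by $Ty$ replaces $K$ by $TKT^{-1}$, and $TX$ has the law of $e^{i\omega_1t_0}X$. It follows that the law of $|X[j]|$ does not depend on $j$, and that $\mathbb EX$ is supported at time $t_0$. Put $\Lambda_p=\max(1,\|X[0]\|_{L^p})$. By (5), $\sum_j|X[j]|\le C\sum_jH_j^2$ and $|X[0]|\le CH_0(\sum_jH_j^2)^{1/2}$. Therefore
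$$\Lambda_1\le C,\qquad\Lambda_p\le e^{Cp}\sqrt N.\tag{13}$$

Fix $4/\eta\le p\le cN$ and $1\le L\le N$, and put $p_r=(1+r\eta/24)p$ for $r=1,2,3$. With $\psi$ as in Step 1, let $F_j=(\psi X)[j]$. Then $|\mathbb EF_j|\le C$ by (9) and (13).

We bound $\partial_\xi F_j$ by using (9), the Cauchy–Schwarz inequality, and (12) for the field $\partial_\xi X=(I-K)\Gamma_\xi X$. Taking the supremum over $\|\xi\|=1$ gives
$$|\nabla F_j|\le CL^{-1/2}\big(R_j\,\mathsf A_{j,L}H^2\big)^{1/2}\max_k\Big(1+\frac{|k-j|}L\Big)^{-\eta/2}H_k|X[k]| .$$
Bound the $p_2$-th power of the maximum by the corresponding sum. Since $\eta p_2/2\ge2$, the maximum has $L^{p_2}$ norm at most $e^{Cp}L^{\eta/4}\Lambda_{p_3}$. Hölder's inequality and the Gaussian Poincaré inequality (Proposition 10) now give
$$\|F_j\|_{L^{p_1}}\le C+e^{Cp}L^{-1/2+\eta/4}\Lambda_{p_3}.$$

Next, apply (12) with scale $1$ and center $0$ to the identity (10), in which $\phi$ has scale $L$ and center $0$:
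$$|X[0]|^2\le CH_0^2R_0\sum_k\langle k\rangle^{-\eta}|\phi_k|^2H_k^2\big(1+|F_k|^2\big).$$
Since $\sum_k\langle k\rangle^{-\eta}|\phi_k|^2\le CL^{1-\eta}$, the last two displays yield
$$\Lambda_p\le e^{Cp}\big(L^{1/2}+L^{-\eta/4}\Lambda_{p_3}\big).$$
Take $L=\Lambda_{p_3}$ if this is at most $N$, and use (13) otherwise. In both cases,
$$\Lambda_p\le e^{Cp}\,\Lambda_{(1+\eta/8)p}^{\,1-\eta/4}.\tag{14}$$

Let $\lambda$ be the maximum of $p^{-1}\log\Lambda_p$ over $4/\eta\le p\le2\log N$. For $\log N\le p\le cN$, this ratio is at most $C$ by (13). For $4/\eta\le p\le\log N$, it is at most $C+(1-\eta/8)\lambda$ by (14). Hence $\lambda\le C$. Smaller $p$ are covered by monotonicity, and (8) follows.

**Step 4: consequences of (8).** Suppose that (8) holds for a signal $y^{(s)}$. We have $PSQ=\delta_{n+1}\delta_n^*$ and $QSP=\delta_1\delta_0^*$. By Proposition 1(a,b), for $j\ne k$ the $4\times4$ block of $K$ is therefore
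$$K[j,k]=\sum_{r=1}^4\frac{X^r[j]\,\widetilde X^r[k]^*}{N(e^{-i\omega_j}-e^{-i\omega_k})},\tag{15}$$
where $X^r$ and $J^{-1}\widetilde X^r$ are images of impulses under $K$. By (5), $|K[j,j]|\le CH_j^2$. Consequently,
$$K[j,k]\prec\langle j-k\rangle^{-1}.\tag{16}$$

Let $\beta$ be a deterministic field, and put $U=(I-K)^*\beta=JKJ^{-1}\beta$. Formula (15) writes the off-diagonal part of $K$ as a sum of four discrete Hilbert transforms, each placed between factors that are $\prec1$. Proposition 11 and Hölder's inequality give
$$\sum_j\|U[j]\|_{L^p}^2\le e^{Cp}\|\beta\|^2,\qquad 1\le p\le cN.\tag{17}$$
Let $X=K\alpha$ for an impulse $\alpha$. We have $\partial_\xi\langle X,\beta\rangle=\langle\Gamma_\xi X,U\rangle$, so $|\nabla\langle X,\beta\rangle|^2\le C\sum_j|X[j]|^2|U[j]|^2$. By (8), (17) and Proposition 10,
$$\langle X-\mathbb EX,\beta\rangle\prec\|\beta\|.\tag{18}$$

**Step 5: proof of (8) for all $s$.** Let $\chi_+$ and $\chi_-$ be the projections onto the frequencies $0<j<N/2$ and $-N/2<j<0$, and let $\chi_0=I-\chi_+-\chi_-$. On each of the two arcs, the $y^{(s)}[j]$ are independent standard complex Gaussian variables. On an enlarged probability space there are thus two complex white noises $y^\pm$, not necessarily independent of each other, with $\chi_\pm y^\pm=\chi_\pm y^{(s)}$.

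Let $\alpha$ be an impulse, let $X^\pm$ be its projections for the signals $y^\pm$, and let $M_\alpha=\mathbb EX^\pm$. Then $\Pi X^\pm=\Pi M_\alpha=\Pi\alpha$. The glued field $X'=\chi_+X^++\chi_-X^-$ lies in the space $V$ of $y^{(s)}$. Hence $K\alpha-X'=K\rho$ with
$$\rho=\chi_0M_\alpha-\sum_\pm(\Pi\chi_\pm-\chi_\pm\Pi)(X^\pm-M_\alpha).$$

We have $|P[j,k]|\le1/(2|j-k|)$ for $j\neq k$, and $|2k|$ is twice the distance from $k$ to $\{0,N/2\}$. So the $k$-th Fourier row of each commutator has norm at most $C\langle2k\rangle^{-1/2}$. By Step 3, (18) applies to $y^\pm$, and it gives $\rho[k]\prec\langle2k\rangle^{-1/2}$. Now (12) with $L=1$ yields
$$(K\rho)[j]\prec\Big(\sum_k\langle k-j\rangle^{-\eta}\langle2k\rangle^{-1}\Big)^{1/2}\le C .$$
Also $X'[j]\prec1$ by Step 3. Thus (8), and with it (16)–(18), hold uniformly in $s\in[0,\frac12]$.

**Step 6: the mean.** Let $X=K\alpha_0$. For $s=\frac12$, Step 3 shows that $\mathbb EX$ is supported at time $0$ and has bounded Fourier coefficients. The identity $\Pi\,\mathbb EX=\alpha_0$ fixes its first and third components. The second vanishes, because $X_2$ is odd in $y$. So $\mathbb EX$ is a field $M$ of the form stated in Lemma 5.

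Let $F=\langle X,\beta\rangle$. For $0<s<\frac12$, Gaussian integration by parts (see the remark after Proposition 10) gives
$$\frac d{ds}\mathbb EF(y^{(s)})=\frac12\,\mathbb E\sum_t\big(\partial^2_{i\delta_t}-\partial^2_{\delta_t}\big)F .$$
By Proposition 1(c), $\partial_\xi^2F=2\langle\Gamma_\xi(I-K)\Gamma_\xi X,U\rangle$. The terms containing $\xi[j]\overline{\xi[k]}$ or its conjugate cancel in the difference. The other terms contain $\xi[j]\xi[k]$ or its conjugate, and $\sum_t\delta_t[j]\delta_t[k]=\mathbf 1\{k=-j\}$. By (8), (16) and (17),
$$\Big|\frac d{ds}\mathbb EF\Big|\le C\sum_j\mathbb E\Big\{|U[j]|\,\big|(I-K)[j,-j]\big|\,|X[-j]|\Big\}\le C\sum_j\frac{\|U[j]\|_{L^3}}{\langle2j\rangle}\le C\|\beta\| .$$
As $s\to0$, $F(y^{(s)})$ converges almost surely to $F(y^{(0)})$ and is bounded in $L^2$, so the means converge. Hence $|\langle\mathbb EX^e-M,\beta\rangle|\le C\|\beta\|$. Together with (8) and (18) at $s=0$, this proves Lemma 5. ∎

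## 7. Discussion and conclusions

We have shown that least squares for a stable Gaussian autoregression reaches its parametric accuracy once the equations outnumber the unknowns by any fixed fraction. A well-conditioned sample covariance matrix is not needed. For example, take $n=\lfloor0.49N\rfloor$ with $\mu$ and $m_\theta$ bounded. Corollary 6 and a union bound show that, with probability tending to one, all $n$ coefficients are simultaneously within $N^{-1/2+o(1)}$ of their true values.

Theorem 2 also gives $w^\top(Y^\top Y)^{-1}w\le4\|Hw\|^2/N\prec1/N$. For finite impulse response models with white Gaussian input and independent white noise, a variance of order $1/N$ in every direction is thus reached with $(1+\varepsilon)n$ equations, in place of order $n\log n$.

The results have three limitations.

- The constants are not explicit and depend on $\mu$, so poles approaching the unit circle are not covered uniformly.
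- The dependence on the confidence level is $e^{C\sqrt{\log(1/\delta)}}$, which is weaker than sub-Gaussian. For fixed $n$ and deviations of constant size, the bound of González and Rojas (2019) decays faster in $N$.
- We have not shown that the dependence on $m_\theta$ is optimal. The first-order bias of the last coefficient is of order $n\theta_n/N$ (Shaman and Stine, 1988), which suggests that some such factor is needed.

Natural next questions are a central limit theorem for $w^\top\hat\theta_N$ when $n$ is proportional to $N$, and an extension to non-Gaussian noise.

## Appendix A. Proofs of Lemmas 3 and 8

**Proof of Lemma 3.** Write $\mathcal I=\mathcal I(j,\ell)$ and $m=|\mathcal I|\le C\min(\ell,N)$. Let $G$ be the map $v\mapsto(P_2Dv,P_2v)$ on the $m$-dimensional space of vectors with Fourier support in $\mathcal I$. We show that the event in the lemma forces $\det G^*G$ to be very small, and then that this is unlikely.

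On that event, $\|G\|\le\ell+1$, and there is a $v$ in this space with $\|v\|=e^\ell$ and $\|P_1Dv\|+\|P_1v\|\le1$. Let $v'$ keep only the Fourier coefficients of $v$ whose modulus exceeds $e^{\ell/2}$, and let $r$ be their number. For large $\ell_0$,
$$\|v'\|\ge e^\ell/2,\qquad\|P_1v'\|\le1+\sqrt m\,e^{\ell/2}.$$
Proposition 9 therefore gives $r\ge c\min(\ell,N)$.

For $0\le t\le\lfloor\tau N\rfloor$ we have $P_2S^t=P_2S^tP_1$, so $\|GS^tv\|\le1$. Let $\Sigma=N^{-1}\sum_tS^tv(S^tv)^*$, with the sum over these $t$. Then $\|G(I+\Sigma)G^*\|\le C\ell^2$, and hence
$$\det(G^*G)\det(I+\Sigma)\le(C\ell^2)^m .$$
The nonzero eigenvalues of $\Sigma$ are those of the multiplier with symbol $|v[k]|^2$, compressed to the times $0,\dots,\lfloor\tau N\rfloor$. An orthonormal eigenbasis $\{x\}$ of this compression satisfies $\sum_x|x[k]|^2\ge\tau$ for every $k$. By Jensen's inequality,
$$\log\det(I+\Sigma)\ge\sum_x\sum_k|x[k]|^2\log(1+|v[k]|^2)\ge\tau r\ell .$$
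Since $m\log(C\ell^2)$ is negligible in comparison when $\ell_0$ is large, we get
$$\det G^*G\le\exp(-c\ell\min(\ell,N)).\tag{19}$$

The window of $P_2$ has at least $N/2$ points, so it covers $\mathbb Z_N$ together with one of its translates. Let $G_\star$ be the map $G$ with $D$ replaced by the corresponding time shift. Then $G_\star^*G_\star\succeq I$. Define
$$q=\det(G_\star^*G)/\det(G_\star^*G_\star)^{1/2}.$$
By the Cauchy–Binet formula, $|q|^2\le\det G^*G$. In the Fourier basis, column $k$ of $G$ depends only on $y[k]$, and does so affinely. So $q$ is a polynomial of degree at most one in each $y[k]$.

Given $y'$, the vector $(y[k])_{k\in\mathcal I}$ is an affine function of $m$ independent standard normal variables $z_1,\dots,z_m$, the coordinates of $g$ in the real Fourier basis. Each $z_l$ affects only one pair $y[k],y[-k]$, so $q$ has degree at most two in each $z_l$. The affine map extends to a bijection of $\mathbb C^m$. Let $z^\star\in\mathbb C^m$ correspond to the symbol of the time shift. Then $q(z^\star)\ge1$, and condition 1 implies $|z_l-z_l^\star|\le C\ell$ for every $l$.

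For a nonzero polynomial $f$ of degree at most two,
$$|f(z^\star_l)/f(x)|\le\prod_{f(\zeta)=0}\big(1+|x-z_l^\star|/|x-\zeta|\big).$$
Thus the integral of $|f(x)|^{-1/4}$ over the real $x$ with $|x-z_l^\star|\le C\ell$ is at most $C\ell\,|f(z_l^\star)|^{-1/4}$. Using this for one variable after another gives
$$\mathbb E\big\{|q|^{-1/4}\,\mathbf 1\{\text{condition 1}\}\ \big|\ y'\big\}\le(C\ell)^m .$$
Markov's inequality and (19) finish the proof, after a further enlargement of $\ell_0$. ∎

**Proof of Lemma 8.** From $H_k^4\le\sum_lh_l^4\langle l-k\rangle^{-4}$ we get
$$\mathsf A_{j,L}H^4\le C\,\mathsf A_{j,L}h^4\le C\max_r\ \frac1r\sum_{|k-j|\le r}h_k^4,$$
where $r$ runs over the powers of two in $[L,2N]$. It suffices to show that, for each large $r$, the last sum is at most $Cr$ outside an event of probability $Ce^{-c\log^2r}$. We then let $R_j$ be the supremum of the $L\in[1,N]$ for which the asserted bound fails, or $1$ if there is none, and use a union bound over $r$.

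Let $\ell^*=\lfloor(\log r)/64\rfloor$. Outside an event of probability $Cre^{-c(\ell^*)^2}$, every $k$ in the sum has $\ell_k\le\ell^*$, and so
$$h_k^4\le C+\sum_{\ell_0\le\ell<\ell^*}e^{8\ell+8}(B_{k,\ell}+B'_{k,\ell}).$$
Here $B_{k,\ell}=(\max_{l\in\mathcal I(k,\ell)}|y[l]|-\ell+1)_+$, and $B'_{k,\ell}$ is the indicator of the event in Lemma 3.

The sum $\sum_kB_{k,\ell}$ has mean at most $Cre^{-c\ell^2}$ and is a $C\sqrt{r\ell}$-Lipschitz function of $y$. Given $y'$, the sum $\sum_kB'_{k,\ell}$ has mean at most $Cre^{-c\ell^2}$. It depends on at most $Cr$ independent pairs $(g[l],g[-l])$, each of which can change it by at most $C\ell$.

By Gaussian concentration and McDiarmid's inequality, each sum exceeds $Cre^{-c\ell^2}+r^{3/4}$ with probability at most $\exp(-c\sqrt r/\ell^2)$. Since $e^{8\ell^*}\le r^{1/8}$, summing over $\ell$ gives $\sum_kh_k^4\le Cr$ with the required probability. ∎

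## Appendix B. On the total error

Here we prove Theorem 7. Write $\|f\|_{(q)}=(N^{-1}\sum_j|f_j|^q)^{1/q}$. Let $\mathcal M_Lf(j)$ be the largest mean of $f$ over a ball centered at $j$ with radius at least $L$, and let $\mathcal M=\mathcal M_0$.

Take $\alpha=(0,0,0,N^{-1/2}Y^\top E)$. Then $X=K\alpha$ has $X_1=\sqrt N(\hat\theta_N-\theta^0)$. The coefficient
$$\alpha_4[j]=\frac1N\sum_{t=n+1}^Ne_t\sum_{k=1}^ny_{t-k}e^{-i\omega_jk}$$
is a sum of martingale differences, with second moment at most $\mu^2n/N$. It is quadratic in Gaussian variables, so hypercontractivity gives $\alpha[j]\prec\sqrt{n/N}$.

Define $u$ and $f$ as in Section 6, and put $F=u^2$. By (11), Hölder's inequality and Lemma 8, and by (5) for radii above $N$,
$$\mathcal M_LF(j)\le C\big(\mathcal M_LF^{2/3}(j)\big)^{3/2}+C\,\mathcal Mf^2(j)\qquad(L>R_j).\tag{20}$$

Let $r_j=\max_k(2R_k-|k-j|/4)$. This function is $\frac14$-Lipschitz and exceeds $R_j$. A union bound with Lemma 8 gives $r_j\prec1$. Let $\mathcal B_j$ be the ball with center $j$ and radius $r_j$, and let $\bar F_j$ be the mean of $F$ over $\mathcal B_j$.

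If $k\in\mathcal B_l$, then $r_k/r_l\in[\frac34,\frac54]$. Conversely, $|l-k|\le r_k/2$ implies $k\in\mathcal B_l$. Therefore
$$c\le\sum_{l:\,k\in\mathcal B_l}|\mathcal B_l|^{-1}\le C\quad\text{for every }k.$$
Exchanging sums, we see that for $L\ge r_j$ the sum of either $F$ or $\bar F$ over $|k-j|\le L$ is at most $C$ times the sum of the other over $|k-j|\le3L$. Also, for $|k-j|\le r_j$, $\bar F_k$ is at most $C$ times the mean of $F$ over the ball with center $j$ and radius $3r_j$. The same facts hold for $F^{2/3}$. With Jensen's inequality, they give
$$\mathcal M\bar F(j)\le C\,\mathcal M_{r_j}F(j),\qquad\mathcal M_{r_j}F^{2/3}(j)\le C\,\mathcal M\bar F^{2/3}(j).$$

By (20) and (5), Proposition 12 applies to the pair $\bar F,f^2$. Thus $\|\bar F\|_{(q)}\le C\|f^2\|_{(q)}\prec n/N$ for a constant $q>1$. Since $F_j\le Cr_j\bar F_j$,
$$\|\hat\theta_N-\theta^0\|^2\le\frac1N\sum_jH_j^2F_j\le C\,\|H^2r\|_{(q/(q-1))}\,\|\bar F\|_{(q)}\prec\frac nN .\qquad∎$$

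## Appendix C. Auxiliary results

**Proposition 9** (a form of Turán's lemma; see Turán, 1984). *Suppose that $v$ has $r\le N/2$ nonzero Fourier coefficients, and that $P'$ projects onto at least $N/2$ consecutive times. Then $\|v\|\le81^r\|P'v\|$.*

*Proof.* Assume $r\ge1$, and let $b=\lfloor N/(2r)\rfloor\ge N/(4r)$. There is a monic polynomial $f$ of degree $r$, with roots on the unit circle, such that $f(S^{-b})v=0$. By Newton's interpolation formula, the remainder of $z^l$ modulo $f$ has coefficients of total modulus at most $\sum_k\binom lk2^k=3^l$.

Starting at the first time of the window, lay out consecutive blocks of length $b$, numbered $l=0,1,\dots$. The first $r$ blocks lie in the window, so the norm of $v$ on block $l$ is at most $3^l\|P'v\|$. The first $4r$ blocks cover $\mathbb Z_N$. ∎

**Proposition 10** (Gaussian Poincaré inequality; Pisier, 1986). *Let $F$ be an integrable, weakly differentiable function of a standard Gaussian vector. For $p\ge1$, $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$, with an absolute constant $C$.*

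The functions differentiated in Section 6 are rational in the underlying Gaussian variables. By Proposition 1(c) and $\|K\|\le C\max_jH_j^2$, they and their first two derivatives have finite moments of order up to $cN$. A locally integrable rational function of one real variable has no real pole. These functions are therefore smooth on almost every coordinate line, and their pointwise derivatives are weak derivatives. This justifies both our use of Proposition 10 and the integration by parts in Step 6.

**Proposition 11** (vector-valued Hilbert transform). *Let $\kappa_0=0$ and $\kappa_j=1/(N(e^{-i\omega_j}-1))$ for $j\ne0$. For random variables $Z_k$ and $p\ge2$,*
$$\sum_j\Big\|\sum_k\kappa_{j-k}Z_k\Big\|_{L^p}^2\le Cp^2\sum_k\|Z_k\|_{L^p}^2 .$$

*Proof.* Convolution with $\kappa$ has a sawtooth symbol of modulus at most one. Also $|\kappa_j|\le C/\langle j\rangle$ and $|\kappa_{j+1}-\kappa_j|\le C/\langle j\rangle^2$. By the Calderón–Zygmund theorem, its norm on $\ell^p(\mathbb Z_N)$ is at most $Cp$. By Fubini's theorem, the same holds on $\ell^p(\mathbb Z_N;L^p)$. The Banach-valued Calderón–Zygmund theorem (Benedek, Calderón and Panzone, 1962; Grafakos, Liu and Yang, 2009) transfers this bound to $\ell^2(\mathbb Z_N;L^p)$. ∎

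**Proposition 12** (Gehring's lemma in maximal form). *Let $F,G\ge0$ on $\mathbb Z_N$ satisfy $\mathcal MF\le C_2\big((\mathcal MF^{2/3})^{3/2}+\mathcal MG\big)$ and $\|F\|_{(1)}\le C_2\|G\|_{(1)}$. Then $\|F\|_{(q)}\le C_3\|G\|_{(q)}$ for some $q>1$ and $C_3$ that depend only on $C_2$.*

*Proof.* For $t>\|F\|_{(1)}$, repeated bisection covers $\{F>t\}$ by disjoint intervals on which the mean of $F$ lies in $(t,3t]$. Hence $\sum_{F_j>t}F_j\le3t\,|\{\mathcal MF>t/2\}|$. Multiplying by $(q-1)t^{q-2}$ and integrating gives, for $1<q\le2$,
$$\|F\|_{(q)}^q\le\|F\|_{(1)}^q+12(q-1)\|\mathcal MF\|_{(q)}^q .$$
By the hypothesis and the maximal inequality with exponent $3q/2$, we have $\|\mathcal MF\|_{(q)}\le C_4\|F\|_{(q)}+C_2\|\mathcal MG\|_{(q)}$, where $C_4$ does not depend on $q$. Choose $q-1$ small enough to absorb the term in $F$, and apply the maximal inequality to $G$. ∎
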